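\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\us}{\underline{\sigma}}
\DeclareMathOperator{\tr}{tr}

\title{Statistical Efficiency in High-Dimensional Confounded Linear MDPs:\\ The Exact Instrumental Variable Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumental variables identify the value of a target policy in a confounded Markov decision process with linear features. We determine how accurately this value can be estimated when the number of features $d$, the number of instruments $Z$ and the instrument strength grow in proportion. In this regime neither the semiparametric efficiency bound nor its many-instrument correction is attainable. For normal observations with unknown covariance, we find the exact local asymptotic minimax variance, show that limited information maximum likelihood attains it, and give a consistent standard error. The variance diverges at an explicit threshold, beyond which no estimator has the parametric rate. We also find the exact minimax constant for a distribution-free class with $n$ samples and coverage $\us$. There the threshold is $n\us=d+\sqrt{d(Z-d)}$.
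\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) asks for the value of a target policy from data logged under another policy. The usual estimators are biased when an unrecorded variable drives both actions and outcomes, as a patient's circumstances drive both treatment and recovery. \citet{lu} showed that an instrumental variable (IV) removes this bias in a confounded Markov decision process (MDP) with $d$ linear features. Their two-stage estimator is asymptotically normal when the sample size $n$ grows and the model stays fixed. They left open whether it is efficient.

A linear model of a large MDP needs many features, and under confounding all of them are endogenous. The coverage assumption then requires $Z\ge d$ instruments. OPE is therefore an IV problem with many instruments and also many endogenous regressors, in which one linear combination of the coefficients is of interest. The classical efficiency theory for many instruments keeps the number of endogenous regressors fixed. This leaves three questions.
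\textbf{(a)} Can we do inference on the policy value when the error in the whole parameter vector does not vanish?
\textbf{(b)} What is the smallest variance that any estimator can have?
\textbf{(c)} Exactly how many samples does the parametric rate require?

\subsection{Contribution}

We answer these questions, with exact constants, when $d$, $Z$ and the total instrument strength are of the same order.

\vspace{3mm}\noindent
\textbf{(a) An estimator and its standard error.}
We apply limited information maximum likelihood (LIML) to the Bellman equation. In the normal IV model it is asymptotically normal with an explicit variance $\V$, provided that an explicit index $\kappa$ is below one. We estimate $\V$ consistently (Theorem~\ref{thm:clt}).

\vspace{3mm}\noindent
\textbf{(b) The efficiency bound.}
Our main result is that $\V$ is the local asymptotic minimax variance over all estimators (Theorem~\ref{thm:lam}). No unbiasedness, regularity or invariance is imposed. If $\kappa\ge1$, no estimator has the parametric rate. The two-stage estimator is efficient when $Z=d$, although its variance exceeds the classical bound. It can be inconsistent when $Z-d$ is of order $d$.

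\vspace{3mm}\noindent
\textbf{(c) A distribution-free threshold.}
For weak discrete instruments, with only a second-moment bound on the observations, the minimax mean squared error is asymptotic to
\[
2\cdot\frac{n\us+Z-2d}{(n\us-d)^2-d(Z-d)}
\]
above the threshold $n\us=d+\sqrt{d(Z-d)}$. At or below the threshold it is of larger order (Theorem~\ref{thm:free}). Here $\us$ is the smallest eigenvalue allowed for the coverage matrix.

\subsection{Related Work}

\paragraph{Off-policy evaluation.}
\citet{kallus} derive semiparametric bounds for unconfounded MDPs. For linear features, \citet{duan} and \citet{amortila} prove error bounds whose leading terms are dimension-free after a dimension-dependent burn-in. We study the regime in which the higher-order terms are as large as the leading one.

\paragraph{Many instruments.}
The classical bound is due to \citet{chamberlain}, and LIML to \citet{ar}. \citet{bekker} found the larger variance of LIML under many instruments. \citet{chioda} and \citet{akm} proved its optimality within invariant or otherwise restricted classes of procedures. These are the closest results to ours, and all of them keep $d$ fixed. So does the identification threshold of \citet{mikusheva}. \citet{laan} develop inference and efficiency theory for nonparametric IV with many weak instruments, by debiased machine learning. We know of no earlier exact minimax bound with proportionally many endogenous regressors.

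\paragraph{High-dimensional functionals and random matrices.}
\citet{kln} and \citet{kz} attain classical efficiency bounds by bias correction when the dimension is of smaller order than the sample size. Our lower bound borrows the iterated bias correction of the latter paper and applies it to a posterior expectation. \citet{kong} show that related functionals can be estimated consistently from very small samples, so our threshold should not be read as a threshold for consistency. The analysis of LIML uses the theory of information-plus-noise matrices \citep{ds,hachem,capitaine}, and $\kappa=1$ is an outlier transition of the kind found by \citet{bbp}. We prove the versions that we need. The main new point is that the resulting variance and transition bind every estimator.

\section{Preliminaries}

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:mdp} reduces OPE to one moment restriction, and Section~\ref{sec:iv} states the sampling model.

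\subsection{Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\Pi^+$ for a pseudoinverse. Limits are taken as $d\to\infty$, and all parameters may depend on $d$. The letter $C$ denotes constants independent of $d$. An event has \emph{overwhelming probability} if it fails with probability $O(d^{-k})$ for every $k$. We write $U\simeq U'$ if, for each $\epsilon>0$, $|U-U'|\le\epsilon$ with overwhelming probability.

\subsection{Confounded Markov Decision Processes}\label{sec:mdp}

The data are independent tuples $(s_i,a_i,z_i,r_i,s_i')$, $i\le n$, where $z_i$ is the instrument. The target policy $\pi^e$ has action-value function $\phi(s,a)^\top\theta$ for known features $\phi\in\R^d$, and the discount factor is $\gamma\in[0,1)$. Put $\phi_{\pi^e}(s)=\E_{a\sim\pi^e(\cdot|s)}\phi(s,a)$ and $\psi_i=\phi(s_i,a_i)-\gamma\phi_{\pi^e}(s_i')$. If the confounding has mean zero given the instrument, the Bellman equation gives
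\begin{equation}\label{eq:iv}
\E[r_i-\psi_i^\top\theta\mid z_i]=0,\qquad J=u^\top\theta,
\end{equation}
where $J$ is the value at the initial state $s_0$ and $u=\phi_{\pi^e}(s_0)$. We rescale $J$ so that $\|u\|=1$.

We take \eqref{eq:iv} as the statistical model. It holds in the model of \citet{lu}, and their estimator solves a sample version of it. Unlike them, we place no further restriction on the transitions, which may also be confounded. If the transition kernel is known and the reward is linear, \eqref{eq:iv} also holds with $\psi=\phi$, with $\theta$ the reward parameter, and with $u$ the discounted feature occupancy. We normalize features by their covariance, so $\|\psi_i\|$ may be of order $\sqrt d$.

\subsection{Instrumental Variables}\label{sec:iv}

Write $x_i=(r_i,\psi_i^\top)^\top$. The local theory uses the standard model of IV optimality theory. Section~\ref{sec:free} drops its distributional assumptions.

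\begin{asmp}[Normal model]\label{as:normal}
The instruments $z_1,\dots,z_n$ are fixed. The $x_i$ are independent and normal with a common unknown covariance $\Omega$, and satisfy \eqref{eq:iv}. Each coordinate of $\E[x_i\mid z_i]$ lies in a known $Z$-dimensional space of functions on $\{z_1,\dots,z_n\}$.
\end{asmp}

For an instrument with $Z$ values the last condition is vacuous. Let the columns of $H\in\R^{n\times Z}$ be an orthonormal basis of this space, and let $H_\perp$ complete it with $N=n-Z$ columns. Define
\[
X=H^\top(x_1,\dots,x_n)^\top,\qquad X_\perp=H_\perp^\top(x_1,\dots,x_n)^\top,\qquad \widehat\Omega=X_\perp^\top X_\perp/N .
\]
Then $\E X=(M\theta,M)$ for an unknown first stage $M\in\R^{Z\times d}$. The total instrument strength is
\[
\Lambda=M^\top M=\sum_{i=1}^n\E[\psi_i\mid z_i]\,\E[\psi_i\mid z_i]^\top .
\]

\begin{asmp}[Proportional regime]\label{as:prop}
For a constant $C_0$,
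\[
d\le Z\le C_0d,\quad N\ge(1+C_0^{-1})d,\quad \|\theta\|\le C_0,\quad C_0^{-1}I\preceq\Omega\preceq C_0I,\quad C_0^{-1}I\preceq\Lambda/d\preceq C_0I .
\]
\end{asmp}

This covers instruments of fixed strength with $n$ of order $d$, and weak instruments with $n\gg d$.

Let $\varepsilon=r-\psi^\top\theta$ be the Bellman residual. Conditionally on the instrument, put
\[
\varsigma^2=\operatorname{Var}(\varepsilon),\qquad \xi=\operatorname{Cov}(\psi,\varepsilon),\qquad \Gamma=\operatorname{Cov}(\psi)-\xi\xi^\top/\varsigma^2 .
\]
The classical efficiency bound is $\V_0=\varsigma^2u^\top\Lambda^{-1}u$, and we call $\sqrt{\V_0}$ the \emph{parametric rate}. Finally, define
\begin{equation}\label{eq:kappa}
t_1=\tr(\Gamma\Lambda^{-1}),\qquad t_2=\tr\big((\Gamma\Lambda^{-1})^2\big),\qquad L=\frac{(Z-d)(n-d)}{n-Z},\qquad \kappa=t_1+\sqrt{Lt_2}.
\end{equation}

\section{Warm-up: As Many Instruments as Features}\label{sec:warm}

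Suppose first that $Z=d$, and write $X=(X_r,X_\psi)$. The two-stage estimator then reduces to $\widehat J=u^\top X_\psi^{-1}X_r$, and $\kappa=t_1$. The results of Section~\ref{sec:main} take the following form.

\begin{cor}[Efficiency: Just-identified Case]\label{cor:just}
Let Assumptions~\ref{as:normal} and~\ref{as:prop} hold with $Z=d$. If $\limsup t_1<1$, then
\[
\frac{\widehat J-J}{\sqrt{\V_0/(1-t_1)}}\overset{d}{\to}\N(0,1),
\]
and this variance is locally asymptotically minimax in the sense of Theorem~\ref{thm:lam}. If $\liminf t_1\ge1$, no estimator has the parametric rate locally uniformly. Both lower bounds hold even if $M$ is known to within $\eta\sqrt d$ in operator norm, for any fixed $\eta>0$.
\end{cor}
\begin{proof}[Proof of Corollary~\ref{cor:just}]
The deduction is in Appendix~\ref{app:warm}.
\end{proof}

Informally, expanding $X_\psi^{-1}$ around its mean gives terms of variance $\V_0,\V_0t_1,\V_0t_1^2,\dots$. Classical theory sees only the first. One might hope to reduce the variance by shrinking the others, but the corollary says that the bias created nearby always cancels the gain.

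\begin{example}[Unconfounded linear MDP]
Let $\gamma>0$ and $z=(s,a)$, and suppose that $(r,\phi_{\pi^e}(s'))$ is normal with constant covariance and mean linear in $\phi(s,a)$. Take the span of the features as the space in Assumption~\ref{as:normal}. Then $Z=d$ and $\widehat J$ is the least-squares temporal difference estimator. Corollary~\ref{cor:just} gives its exact variance, its optimality, and the exact sample size at which the parametric rate becomes possible.
\end{example}

\section{Confounded MDPs with Many Features and Instruments}\label{sec:main}

We now allow any $Z\ge d$. For $\kappa<1$ define
\begin{equation}\label{eq:V}
\V=\varsigma^2\,\frac{(1-t_1)\,u^\top\Lambda^{-1}u+L\,u^\top\Lambda^{-1}\Gamma\Lambda^{-1}u}{(1-t_1)^2-Lt_2}.
\end{equation}
Setting $t_1=t_2=0$ gives the variance of \citet{bekker}. Setting $L=0$ as well gives $\V_0$.

\subsection{A Limited Information Estimator}

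\noindent\textbf{Stage one.}
Compute $X$ and $\widehat\Omega$. For a discrete instrument these are the scaled cell means and the within-cell covariance.

\vspace{3mm}\noindent\textbf{Stage two.}
Solve $X^\top X\beta_j=\lambda_j\widehat\Omega\beta_j$, with $\lambda_0\le\dots\le\lambda_d$ and $\beta_j^\top\widehat\Omega\beta_k=\mathbf 1\{j=k\}$. Rescale $\beta_0$ to $\widehat\beta=(1,-\widehat\theta^\top)^\top$ and set $\widehat J=u^\top\widehat\theta$. With $g_j=(\lambda_j+\lambda_0^2/N)/(\lambda_j-\lambda_0)^2$, estimate the variance by
\begin{equation}\label{eq:Vhat}
\widehat\V=\frac{\widehat\beta^\top\widehat\Omega\widehat\beta}{1+\sum_{j=1}^d\big(g_j+\frac{2\lambda_0}{N(\lambda_j-\lambda_0)}\big)}\ \sum_{j=1}^dg_j\big((\widehat J,u^\top)\beta_j\big)^2 .
\end{equation}
The denominator corrects for the error in $\widehat\theta$, which inflates the fitted residual variance.

\begin{thm}[Asymptotic Normality]\label{thm:clt}
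Under Assumptions~\ref{as:normal} and~\ref{as:prop}, if $\limsup\kappa<1$, then
\[
(\widehat J-J)/\sqrt{\V}\overset{d}{\to}\N(0,1)\qquad\text{and}\qquad\widehat\V/\V\to1\ \text{ in probability}.
\]
\end{thm}
\begin{proof}[Proof of Theorem~\ref{thm:clt}]
The proof is in Appendix~\ref{app:clt}.
\end{proof}

\subsection{Local Minimax Analysis}

Let $\U_\eta$ be the set of parameters $(M',\theta',\Omega')$ with
\[
\|\theta'-\theta\|\le\eta,\qquad\|\Omega'-\Omega\|\le\eta,\qquad\|M'^\top M'-\Lambda\|\le\eta d .
\]
As in the many-instrument literature, this localizes the strength of the first stage and leaves its orientation free. Write $J'=u^\top\theta'$. The infima below are over all estimators, including those that know the centre $(M,\theta,\Omega)$.

\begin{thm}[Efficiency Bound]\label{thm:lam}
Let Assumptions~\ref{as:normal} and~\ref{as:prop} hold, and fix any $\eta>0$.
\begin{enumerate}
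\item If $\limsup\kappa<1$, then for every continuous nondecreasing $\ell:[0,\infty)\to[0,\infty)$,
\[
\liminf_{d\to\infty}\ \inf_{\widetilde J}\ \sup_{\U_\eta}\ \E\,\ell\big(|\widetilde J-J'|/\sqrt\V\big)\ \ge\ \E\,\ell(|\N(0,1)|).
\]
\item If $\liminf\kappa\ge1$, then for every constant $B$,
\[
\inf_{\widetilde J}\ \sup_{\U_\eta}\ \Prob\big(|\widetilde J-J'|>B\sqrt{\V_0}\big)\to1 .
\]
\end{enumerate}
\end{thm}
\begin{proof}[Proof of Theorem~\ref{thm:lam}]
The proof is in Appendix~\ref{app:lam}.
\end{proof}

Theorem~\ref{thm:clt} holds along every parameter sequence, and $\V$ changes by a factor $1+O(\eta)$ on $\U_\eta$. Hence, for bounded $\ell$, LIML attains the bound in part 1 as $\eta\downarrow0$.

The Cram\'er--Rao bound of this model is only $\V_0$, so the proof cannot use a fixed least favourable direction. We give the first stage and the noise covariance a narrow conjugate prior, and let the direction depend on these hidden parameters. We choose it so that its posterior mean is close to the random weight vector of LIML. The remainder of the direction is spread over many dimensions and cannot be detected. What is left is a normal location experiment in which the linearized LIML statistic is sufficient.

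\begin{rem}
When $Z-d$ is of order $d$, the two-stage estimator has the familiar many-instrument bias. Take $\gamma=0$, $\Omega=I$, $\Lambda=\lambda I$ and $\limsup\kappa<1$. Lemma~\ref{lem:equiv}, applied to $Y=X_\psi/\sqrt d$ at the zero of $\varphi$, shows that the estimate is $\varrho J+o_P(1)$ with $0<\varrho\le\lambda/(\lambda+Z-d)$.
\end{rem}

\subsection{Distribution-free Analysis}\label{sec:free}

We return to i.i.d.\ data and an instrument with $Z$ values and known distribution $p$. Let $\mathcal P(p,\us)$ consist of all laws that satisfy \eqref{eq:iv} and
\[
\|\theta\|\le1,\qquad \E[xx^\top\mid z]\preceq I\ \text{ for all }z,\qquad \Sigma:=\E\big[\E[\psi\mid z]\,\E[\psi\mid z]^\top\big]\succeq\us I .
\]
These laws may be discrete, heavy-tailed or heteroskedastic. The moment bound forces $d\us\le1$. Define
\[
\mathcal R=\sup_p\ \inf_{\widetilde J}\ \sup_{\mathcal P(p,\us)}\E(\widetilde J-J)^2 .
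\]

\begin{thm}[Exact Minimax Risk]\label{thm:free}
Suppose that $Z/d\to\bar Z\in[1,\infty)$, $n\us/d\to\bar\lambda\in(0,\infty)$ and $d\us\to0$. Then
\[
d\,\mathcal R\to
\begin{cases}
2\cdot\dfrac{\bar\lambda+\bar Z-2}{(\bar\lambda-1)^2-(\bar Z-1)},&\bar\lambda>1+\sqrt{\bar Z-1},\\[3mm]
\infty,&\bar\lambda\le1+\sqrt{\bar Z-1}.
\end{cases}
\]
The lower bound holds already for uniform $p$ and finitely supported laws.
\end{thm}
\begin{proof}[Proof of Theorem~\ref{thm:free}]
The proof is in Appendix~\ref{app:free}.
\end{proof}

The factor $2$ is the largest residual variance $1+\|\theta\|^2$. For example, if $Z=2d$, the threshold is $n\us=2d$. At $n\us=3d$ the minimax risk is three times the classical bound and $9/4$ times the many-instrument bound.

\section{Conclusions}

We have found the exact efficiency bound for IV policy evaluation with proportionally many features, an estimator that attains it, and the point at which the parametric rate is lost. The results apply equally to any single coefficient in a linear IV regression. Three questions remain. We do not know the local bound at a given heteroskedastic or non-normal law. The estimator behind Theorem~\ref{thm:free} uses the instrument distribution, and we do not know how to compute it in polynomial time. Finally, we have not determined the exact rate beyond the threshold.

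\appendix

\section{Proof in Section~\ref{sec:warm}: The Just-identified Case}\label{app:warm}

\begin{proof}[Proof of Corollary~\ref{cor:just}]
If $Z=d$, then $X$ has $d$ rows and $d+1$ columns. So $\lambda_0=0$, and LIML equals $X_\psi^{-1}X_r$ almost surely. Also $L=0$, so $\kappa=t_1$ and $\V=\V_0/(1-t_1)$. Now apply Theorems~\ref{thm:clt} and~\ref{thm:lam}. For $Z=d$ the construction in Appendix~\ref{app:lam} uses no rotation. It moves $M$ by $O(\delta\sqrt d)$ with $\delta$ arbitrarily small, which gives the last assertion.
\end{proof}

\section{Proofs in Section~\ref{sec:main}: Many Features and Instruments}

From here on, the letters $a$ and $s$ no longer denote actions and states. We use the standard bounds on the extreme singular values of Gaussian matrices without comment.

By \emph{concentration} we mean the following consequence of Lipschitz extension and Gaussian concentration. Consider a bounded scalar function of Gaussian matrices whose entries are independent with variance at most $1/d$. If it is $C$-Lipschitz in operator norm on an event of overwhelming probability, then it is $\simeq$ its mean and has variance $O(1/d)$.

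\subsection{Canonical Coordinates}\label{app:canon}

Fix $(M,\theta,\Omega)$. Define the matrix $T$ by
\[
x^\top T=\big(\varepsilon/\varsigma,\ (\psi-\xi\varepsilon/\varsigma^2)^\top\Gamma^{-1/2}\big),\qquad\varepsilon=r-\psi^\top\theta .
\]
Then $T^\top\Omega T=I$, and $T$ and $T^{-1}$ are bounded. Write
\[
XT=(y,\sqrt d\,Y),\qquad X_\perp T=(y',\sqrt N\,W).
\]
At the fixed parameter these four blocks are independent. The vectors $y,y'$ are standard normal, and $Y=\Pi+G$ with $\Pi=M\Gamma^{-1/2}/\sqrt d$. The entries of $G$ and $W$ are i.i.d.\ $\N(0,1/d)$ and $\N(0,1/N)$, respectively.

Put $a=\varsigma\Gamma^{-1/2}u$ and $b=\Gamma^{-1/2}\xi/\varsigma$, which are bounded. Direct calculation gives
\begin{equation}\label{eq:chart}
T\binom{1}{-w}=\frac{1+b^\top w}{\varsigma}\binom{1}{-\theta_w},\qquad
\theta_w=\theta+\frac{\varsigma\Gamma^{-1/2}w}{1+b^\top w},\qquad
u^\top\theta_w-J=\frac{a^\top w}{1+b^\top w}.
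\end{equation}

Let $S=\Pi^\top\Pi$, $c=(Z-d)/d$ and $\alpha=d/N<1$. Define
\[
m(\omega)=\tfrac1d\tr(S-\omega)^{-1},\qquad A(\omega)=c+\omega(1-m(\omega)),\qquad\varphi=\frac{(1-m)A}{1+\alpha mA},\qquad\zeta_*=\varphi(0).
\]
Their derivatives satisfy
\begin{equation}\label{eq:phiprime}
A'=1-m-\omega m',\qquad\varphi'=\frac{(1-m)A'-m'A(1+\alpha A)}{(1+\alpha mA)^2}.
\end{equation}
We have $m(0)=t_1$, $m'(0)=dt_2$ and $c(1+\alpha c)=L/d$. With $D=(1-t_1)^2-Lt_2$, it follows that
\begin{equation}\label{eq:at0}
\zeta_*=\frac{c(1-t_1)}{1+\alpha ct_1},\qquad\varphi'(0)=\frac{D}{(1+\alpha ct_1)^2},\qquad\zeta_*(1+\alpha\zeta_*)=\frac{(1-t_1)L/d}{(1+\alpha ct_1)^2}.
\end{equation}
If $\kappa<1$, then $D\ge(1-\kappa)^2$.

Next define
\[
Q(\zeta)=(Y^\top Y-\zeta W^\top W)^{-1},\qquad s(\zeta)=\tfrac1d\tr(W^\top WQ(\zeta)),\qquad q(\zeta)=\binom{YQ(\zeta)a}{-\zeta\sqrt\alpha\,WQ(\zeta)a}.
\]
Since $Q'=QW^\top WQ$, for real $\zeta$ we have $\|q\|^2=a^\top[Q+\zeta(1+\alpha\zeta)Q']a$. Suppose that $\limsup\kappa<1$, and let $a_k=a^\top S^{-k}a$. Lemma~\ref{lem:equiv}, Cauchy's formula for the derivative and \eqref{eq:at0} give
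\begin{equation}\label{eq:norm}
\|q(\zeta_*)\|^2\simeq\frac{a_1}{1-t_1}+\frac{L}{dD}\Big(a_2+\frac{dt_2a_1}{1-t_1}\Big)=\frac{(1-t_1)a_1+La_2/d}{D}=d\V=:v .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

\begin{proof}
We work on the event of Lemma~\ref{lem:edge}, with gap $\Delta$, and on the event $C^{-1}I\preceq\widehat\Omega\preceq CI$.

\vspace{2mm}\noindent\textbf{The smallest eigenvalue.}
Let $P(\zeta)=T^\top(X^\top X/d-\zeta\widehat\Omega)T$ and $k(\zeta)=Y^\top y-\zeta\sqrt\alpha\,W^\top y'$. The lower right block of $P(\zeta)$ is $Q(\zeta)^{-1}$, and its Schur complement is
\[
F(\zeta)=\|y\|^2/d-\zeta\|y'\|^2/N-k(\zeta)^\top Q(\zeta)k(\zeta)/d .
\]
Given $(Y,W)$, this is a Gaussian quadratic form whose matrix has Frobenius norm $O(d^{-1/2})$. Since $\tr(YQY^\top)=d(1+\zeta s)$, we get, uniformly on $|\zeta-\zeta_*|\le\Delta$,
\[
F(\zeta)\simeq\bar F(\zeta):=c-\zeta-(1+\alpha\zeta)\,\zeta s(\zeta).
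\]
By Lemma~\ref{lem:equiv}, $\zeta_*s(\zeta_*)\simeq ct_1$. Hence $F(\zeta_*)\simeq0$ by \eqref{eq:at0}.

For real $\zeta\le\zeta_*+\Delta$, $F(\zeta)$ is the minimum of the quadratic form $P(\zeta)$ over vectors with first coordinate $1$. So $F'\le-1/C$, and $F$ has a zero close to $\zeta_*$. This zero is the smallest eigenvalue, that is,
\[
\widehat\zeta:=\lambda_0/d\simeq\zeta_*.
\]
By interlacing, $\lambda_1/d\ge\zeta_*+4\Delta$. The eigenvector equation gives $\widehat\theta=\theta_{\widehat w}$ with $\widehat w=Q(\widehat\zeta)k(\widehat\zeta)/\sqrt d$.

\vspace{2mm}\noindent\textbf{Normality.}
Let $R(\zeta)=q(\zeta)^\top\binom{y}{y'}$, so that $\sqrt d\,a^\top\widehat w=R(\widehat\zeta)$. Given $(Y,W)$, both $R(\zeta)$ and $R'(\zeta)$ are centred normal with bounded variance. When $|\widehat\zeta-\zeta_*|\le\Delta$,
\[
|R(\widehat\zeta)-R(\zeta_*)|^2\le|\widehat\zeta-\zeta_*|\int_{\zeta_*-\Delta}^{\zeta_*+\Delta}R'(\zeta)^2\,d\zeta .
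\]
Thus $R(\widehat\zeta)=R(\zeta_*)+o_P(1)$, and $R(\widehat\zeta)$ has bounded fourth moment on an event of overwhelming probability. The same holds with $b$ in place of $a$. So $b^\top\widehat w=o_P(1)$ and $\Prob(|b^\top\widehat w|>1/2)=O(d^{-2})$. By \eqref{eq:chart},
\[
\sqrt d\,(\widehat J-J)=R(\zeta_*)+o_P(1).
\]
Normality follows from \eqref{eq:norm}, because $v\ge d\V_0\ge1/C$.

Only this last inequality used the upper bound on $\Lambda$. Without that bound, the fourth-moment estimate still shows that, if $|J|\le1$ and $\widehat J_{\rm clip}$ is $\widehat J$ clipped to $[-1,1]$,
\begin{equation}\label{eq:mse}
d\,\E(\widehat J_{\rm clip}-J)^2\le d\V+o(1).
\end{equation}

\vspace{2mm}\noindent\textbf{The standard error.}
By the minimum formula for $F$ and \eqref{eq:chart},
\[
-F'(\widehat\zeta)=(1+b^\top\widehat w)^2\,\widehat\beta^\top\widehat\Omega\widehat\beta/\varsigma^2 .
\]
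By Cauchy's formula, $-F'\simeq-\bar F'=1+(1+2\alpha\zeta)s+\zeta(1+\alpha\zeta)s'$ at $\widehat\zeta$. By interlacing, replacing $s(\zeta)$ by $d^{-1}\sum_{j\ge1}(\lambda_j/d-\zeta)^{-1}$ changes $s$ and $s'$ at $\widehat\zeta$ by $O(1/d)$. This replacement turns $-\bar F'(\widehat\zeta)$ into the denominator in \eqref{eq:Vhat}. The fraction in \eqref{eq:Vhat} is therefore $\varsigma^2+o_P(1)$.

Now let $\widetilde u=(\widehat J,u^\top)^\top$. Then $\widetilde u^\top\beta_0=0$ and $\widetilde u^\top T=(0,a^\top)/\varsigma+o_P(1)$. The function
\[
K(\zeta)=\sum_{j\ge1}\frac{(\widetilde u^\top\beta_j)^2}{\lambda_j/d-\zeta}=\widetilde u^\top TP(\zeta)^{-1}T^\top\widetilde u
\]
is holomorphic on $|\zeta-\zeta_*|\le\Delta$. On the boundary circle $P^{-1}$ is bounded, and so is its upper left entry $1/F$. Block inversion there gives
\[
\varsigma^2K=a^\top Qa+R^2/(dF)+o_P(1).
\]
The integral of $|R|^2/d$ over the circle is $o_P(1)$. By Cauchy's formula and \eqref{eq:norm},
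\[
d\sum_{j\ge1}g_j(\widetilde u^\top\beta_j)^2=K(\widehat\zeta)+\widehat\zeta(1+\alpha\widehat\zeta)K'(\widehat\zeta)=v/\varsigma^2+o_P(1).
\]
Hence $d\widehat\V=v+o_P(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lam}}\label{app:lam}

\begin{proof}
We begin with part 1. By truncation we may take $\ell$ bounded, and hence uniformly continuous. Along a subsequence, $Z-d$ either tends to infinity or is bounded. In the bounded case, rotate $M$ so that its last $Z-d$ rows vanish, which leaves $\U_\eta$ unchanged, and restrict to first stages of this form. This gives the model with $Z=d$ and changes $v$ by $o(1)$. So we assume that $Z=d$ or $Z-d\to\infty$.

Use the coordinates of Appendix~\ref{app:canon} at the centre, and write $\Pi_0$ for its first stage. We fix a large $h_0$, then a small $\epsilon$, then a small $\delta\le\epsilon$, and then let $d\to\infty$. The constants $C$, and those in $O(\epsilon)$, $O(\delta)$ and $O(h_0\epsilon)$, do not depend on these three numbers.

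\vspace{2mm}\noindent\textbf{A submodel.}
Let $\vartheta=(\Pi,K)$ be near $\vartheta_0=(\Pi_0,I)$, with $K$ positive definite. Let $\rho\in\R^d$ and $\tau\in\operatorname{range}(\Pi)$ be bounded. Consider
\begin{equation}\label{eq:sub}
Y=\Pi+GK^{1/2},\qquad W=G_0K^{1/2},\qquad y=\tau+Y\rho+e,\qquad y'=\alpha^{-1/2}W\rho+e' .
\end{equation}
Here $G,G_0,e,e'$ are independent, with i.i.d.\ centred normal entries of variance $1/d$, $1/N$, $1$, $1$. All rows of $XT$ and $X_\perp T$ have the same covariance, which is $\operatorname{diag}(1,K)+o(1)$. Moreover $\E y=\sqrt d\,\Pi w$ for $w=(\rho+\Pi^+\tau)/\sqrt d$.

So \eqref{eq:sub} is an instance of the normal model, with $\theta'=\theta_w$ and $M'=(\sqrt d\,\Pi+\E[y]\,b^\top)\Gamma^{1/2}$. By \eqref{eq:chart},
\begin{equation}\label{eq:target}
\sqrt d\,(J'-J)=a^\top\rho+a^\top\Pi^+\tau+o(1).
\end{equation}
If $\|\vartheta-\vartheta_0\|\le C\delta$ and $\delta$ is small, this instance lies in $\U_\eta$ for large $d$. It remains there when $\Pi$ and $\tau$ are multiplied on the left by an orthogonal matrix.

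\vspace{2mm}\noindent\textbf{The prior.}
Let $\nu=\lceil n/\delta^2\rceil$. Draw $K^{-1}$ from the Wishart law with $\nu$ degrees of freedom and mean $I$. Put $\Pi=\Pi_0+\delta G'K^{1/2}$, where $G'$ is an independent copy of $G$. Then $\|\vartheta-\vartheta_0\|\le C\delta$ with overwhelming probability.

Given such a $\vartheta$, apply Lemmas~\ref{lem:edge} and~\ref{lem:equiv} to $(YK^{-1/2},WK^{-1/2})$. The corresponding point $\zeta_*(\vartheta)$ is Lipschitz in $\vartheta$. By concentration, $\zeta_*(\vartheta)\simeq\zeta$ for a deterministic $\zeta$. From now on $Q=Q(\zeta)$ and $q=q(\zeta)$.

With probability tending to one, $\|Y\|,\|W\|\le C$ and the spectrum of $Q^{-1}$ lies in $[1/C,C]$. By \eqref{eq:norm} and Lemma~\ref{lem:equiv} at $\omega=0$,
\begin{equation}\label{eq:unbiased}
\|q\|^2=v+O(\delta)+o_P(1),\qquad a^\top QY^\top f(\vartheta)=a^\top\Pi^+f(\vartheta)+o_P(1),
\end{equation}
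for every $\R^Z$-valued function $f$ that is bounded uniformly in $d$.

The prior is conjugate. Put $\varrho=\delta^2/(1+\delta^2)$, and define $\bar\vartheta=(\bar\Pi,\bar K)$ by
\begin{equation}\label{eq:post}
\bar\Pi=\Pi_0+\varrho(Y-\Pi_0),\qquad
\bar K=\frac{\nu I+NW^\top W+d(1-\varrho)(Y-\Pi_0)^\top(Y-\Pi_0)}{\nu+n}.
\end{equation}
Given $(Y,W)$, the parameter $\vartheta$ has the law of
\[
\Phi(\bar\vartheta)=\big(\bar\Pi+\sqrt\varrho\,G_1\mathcal W^{-1/2}\bar K^{1/2},\ \ \bar K^{1/2}\mathcal W^{-1}\bar K^{1/2}\big).
\]
Here $G_1$ is a copy of $G$, and $\mathcal W=G_2^\top G_2$ for an independent $(\nu+n)\times d$ matrix $G_2$ with i.i.d.\ $\N(0,1/(\nu+n))$ entries. The event $\mathcal E=\{\|G_1\|\le C,\ \|\mathcal W-I\|\le C\delta\}$ has overwhelming probability.

\vspace{2mm}\noindent\textbf{Inverting the posterior expectation.}
We construct functions $f_1(\vartheta)\in\R^d$ and $f_2(\vartheta)\in\R^Z$, bounded uniformly in $d$, such that $f=(f_1,f_2)$ satisfies, with probability tending to one,
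\begin{equation}\label{eq:invert}
\big\|\E[f\mid Y,W]-(Qa,YQa)\big\|\le C\epsilon,\qquad\|\operatorname{Cov}(f\mid Y,W)\|=o(1).
\end{equation}

Choose a polynomial $p$ with $|p(t)-1/t|\le\epsilon$ on $[1/C,C]$. It does not depend on $\delta$ or $d$. Solving \eqref{eq:post} expresses $Y$ and $W^\top W$ as polynomials in $\bar\vartheta$. Hence
\[
F(\bar\vartheta)=\big(p(Y^\top Y-\zeta W^\top W)a,\ \ Yp(Y^\top Y-\zeta W^\top W)a\big)
\]
is a polynomial in $\bar\vartheta$.

Let $\B_r$ be the open operator-norm ball of radius $r$ about $\vartheta_0$, in the space of pairs of \emph{complex} matrices. On $\B_{1/2}$, the polynomials for $Y$ and $W^\top W$ are bounded by $C\delta^{-2}$ and $C\delta^{-4}$, since $n/N\le C$. Thus $\|F\|\le C_p\delta^{1-k}$ on $\B_{1/2}$, where $k=4\deg p+3$ and $C_p$ does not depend on $\delta$ or $d$.

Define $\bar K^{1/2}$ by its power series. On $\mathcal E$, the map $\Phi$ is holomorphic on $\B_{1/2}$ and moves each point by at most $C\delta$. Put $\mathsf Ag=\E[g\circ\Phi\mid\mathcal E]$. If $g$ is holomorphic on $\B_r$, $r\le1/2$ and $r-r'\ge2C\delta$, Cauchy's estimate gives
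\[
\sup_{\B_{r'}}\|(1-\mathsf A)g\|\le\frac{2C\delta}{r-r'}\sup_{\B_r}\|g\| .
\]
Apply this $k$ times, reducing the radius by $1/(4k)$ each time. On $\B_{1/4}$ we obtain
\[
\|(1-\mathsf A)^kF\|\le(8Ck\delta)^kC_p\delta^{1-k}\le\epsilon
\]
once $\delta$ is small.

Take $f=\sum_{j<k}(1-\mathsf A)^jF$, so that $\mathsf Af=F-(1-\mathsf A)^kF$. On $\B_{1/8}$ the function $f$ is bounded and, by Cauchy's estimate, Lipschitz, with constants independent of $d$. It is real at real arguments. Set it to zero outside $\B_{1/8}$.

With overwhelming probability $\bar\vartheta\in\B_{C\delta}$, and then $\E[f\mid Y,W]=\mathsf Af(\bar\vartheta)+o(1)$. This proves the first half of \eqref{eq:invert}. On $\mathcal E$, the vector $f(\Phi(\bar\vartheta))$ is Lipschitz in $(G_1,G_2)$. Concentration, applied to its inner product with each unit vector, proves the second half.

\vspace{2mm}\noindent\textbf{The least favourable family.}
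Let $O$ be an independent Haar orthogonal $Z\times Z$ matrix, except that $O=I$ if $Z=d$. For $|h|\le h_0$, draw $\vartheta$ from the prior and use \eqref{eq:sub} with first stage $O\Pi$, covariance $K$, and
\[
\rho=-h\alpha\zeta f_1(\vartheta),\qquad\tau=h(1+\alpha\zeta)\,O\Pi\Pi^+f_2(\vartheta).
\]
This parameter lies in $\U_\eta$ with probability tending to one. We keep the letter $Y$ for the unrotated matrix. By rotation invariance of the noise, the observed block may be written as $OY$, with $O$ independent of $(\vartheta,Y,W)$. Put
\[
U=\binom{(1+\alpha\zeta)f_2-\alpha\zeta Yf_1}{-\zeta\sqrt\alpha\,Wf_1},\qquad\bar U=\E[U\mid Y,W].
\]
By \eqref{eq:invert}, with probability tending to one,
\begin{equation}\label{eq:U}
\|\bar U-q\|\le C\epsilon,\qquad\|\operatorname{Cov}(U\mid Y,W)\|=o(1).
\end{equation}

We compute $q^\top U$ in two ways. First, the definition of $Q$ gives the exact identity
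\[
q^\top U=(1+\alpha\zeta)\,a^\top QY^\top f_2-\alpha\zeta\,a^\top f_1 .
\]
By \eqref{eq:target} and \eqref{eq:unbiased}, it follows that $hq^\top U=\sqrt d(J'-J)+o_P(1)$. Second, conditioning on $(Y,W)$ and using \eqref{eq:U} gives $q^\top U=\|q\|^2+O(\epsilon)+o_P(1)$. Therefore
\begin{equation}\label{eq:shift}
(J'-J)/\sqrt\V=h\sqrt v+O(h_0\epsilon)+o_P(1).
\end{equation}

\vspace{2mm}\noindent\textbf{The limit experiment.}
We simplify the marginal law of the data in three steps, uniformly in $|h|\le h_0$.

First, replace $\Pi\Pi^+f_2$ by $f_2$ in $\tau$. If $Z=d$, nothing changes. Otherwise condition on $(\vartheta,O\Pi,OY,W)$. The added vector $O(I-\Pi\Pi^+)f_2$ is then uniform on a sphere of bounded radius in a space of dimension $Z-d\to\infty$. By Lemma~\ref{lem:mix}, the cost in total variation is $o(1)$. After this replacement, reveal $O$ and undo the rotation. The data become $(Y,W)$ and $hU$ plus standard normal noise.

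Second, replace $U$ by $\bar U$. By \eqref{eq:U} and Lemma~\ref{lem:mix}, applied given $(Y,W)$, the cost is again $o(1)$.

Third, rescale $\bar U$ to have length $\sqrt v$. By \eqref{eq:unbiased} and \eqref{eq:U}, the cost is $O(h_0\epsilon)+o(1)$.

The law of $(Y,W)$ does not depend on $h$. The resulting experiment is thus equivalent to one observation from $\N(h\sqrt v,1)$. By \eqref{eq:shift}, the normalized target is its mean, up to $O(h_0\epsilon)+o_P(1)$. Let $d\to\infty$ and then $\epsilon\to0$. The limiting risk is at least the minimax risk for the mean of a unit normal restricted to $[-h_0/C,h_0/C]$. As $h_0\to\infty$, this tends to $\E\ell(|\N(0,1)|)$, which proves part 1.

\vspace{2mm}\noindent\textbf{Beyond the threshold.}
Suppose that $\liminf\kappa\ge1$. Assumption~\ref{as:prop} gives $\kappa\le C$. Fix $\epsilon\in(0,1/2)$ and put $t=(1-\epsilon)/\kappa$, so that $1/C\le t<1$ for large $d$.

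Adding independent $\N(0,(1-t)\Omega)$ noise to the observations maps the neighbourhood of $(M,\theta,t\Omega)$ into that of $(M,\theta,\Omega)$. It does not change the target. So the lower bound at $(M,\theta,t\Omega)$ applies to our problem.

At that centre the index is $t\kappa=1-\epsilon$. Whenever $\kappa<1$, we have $D\le2(1-\kappa)(1-t_1)$ and hence $\V\ge\V_0/(2(1-\kappa))$. The variance \eqref{eq:V} at the new centre is therefore at least $t\V_0/(2\epsilon)$. Apply part 1 with continuous approximations to an indicator, and let $\epsilon\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}\label{app:free}

\begin{proof}
The hypotheses imply $n/d^2\to\infty$. Suppose first that $\bar\lambda>1+\sqrt{\bar Z-1}$, and call the claimed limit $v_*$.

\vspace{2mm}\noindent\textbf{Upper bound.}
Let $B_i=e_{z_i}x_i^\top/\sqrt{p(z_i)}\in\R^{Z\times(1+d)}$, where $e_z$ is a coordinate vector. For a matrix $F$ with rows $F_z$,
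\[
\E\langle F,B_i\rangle^2=\sum_{z:\,p(z)>0}\E[(F_zx)^2\mid z]\le\|F\|_{\rm F}^2 .
\]
Put $n_1=n-2n^{2/3}$ and $n_2=n-n^{2/3}$. Then $\sqrt{n_1}\,\E B_i=(M\theta,M)$ with $\Lambda=M^\top M=n_1\Sigma\succeq\lambda I$, where $\lambda=n_1\us$.

Consider the normal model with this mean, $\Omega=I$ and $N=d^2$. Let $\Psi(X)=\E[\widehat J_{\rm clip}\mid X]$. This is a known bounded function, because the law of $\widehat\Omega$ is known. In this model $\varsigma^2=1+\|\theta\|^2\le2$ and $\Gamma=(I+\theta\theta^\top)^{-1}\preceq I$. Hence
\[
t_1\le d/\lambda,\qquad t_2\le d/\lambda^2,\qquad u^\top\Lambda^{-1}u\le1/\lambda,\qquad u^\top\Lambda^{-1}\Gamma\Lambda^{-1}u\le1/\lambda^2 .
\]
Expression \eqref{eq:V} increases in each of these four quantities, and $L/d\to\bar Z-1$. So $\limsup\kappa<1$ and $d\V\le v_*+o(1)$.

By \eqref{eq:mse} and Jensen's inequality, $d\,\E(\Psi(X)-J)^2\le v_*+o(1)$ along every sequence of laws in the class. Lemma~\ref{lem:poisson} gives an estimator with no larger risk from a Poisson$(n_2)$ number of the $B_i$. If that number exceeds $n$, output zero. This adds $o(1/d)$ to the risk.

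\vspace{2mm}\noindent\textbf{Lower bound.}
Take $p$ uniform and fix a small $\epsilon>0$. With probability tending to one, no instrument value occurs more than $\bar n=\lceil(1+\epsilon)n/Z\rceil$ times. For bounded losses it is thus enough to treat the fixed design with $\bar n$ observations per value, in which $\Lambda=\bar nZ\Sigma$.

Centre the normal model at
\[
\Omega=(1-\epsilon)I,\qquad\Sigma=(1+\epsilon)\us I,\qquad\theta\perp u,\qquad\|\theta\|=1-\epsilon .
\]
For small $\eta$, every point of $\U_\eta$ has $\|\theta'\|\le1$, $\Sigma'\succeq\us I$ and $\Omega'\preceq(1-\epsilon/2)I$. Also
\[
\|\E[x\mid z]\|^2\le2Z\|\Sigma'\|=O(d\us)\to0 .
\]
So $\U_\eta\subset\mathcal P(p,\us)$ for large $d$, with slack in the second-moment bound. At the centre, $d\V\to v_*+O(\epsilon)$. Apply Theorem~\ref{thm:lam} with $\ell(t)=\min(t^2,B)$, and let $B\to\infty$ and $\epsilon\to0$. This gives $\liminf d\mathcal R\ge v_*$.

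To obtain finite support, fix $n$ and $d$, and round each $x_i$ to a large, fine, finite grid. The first two moments change by an arbitrarily small amount, uniformly on the compact set $\U_\eta$. The conditional means can then be restored exactly by mixing in an arbitrarily small mass on the grid. The new laws belong to the class and have the same targets. Their samples are arbitrarily close in total variation to a fixed function of the normal samples, so the lower bound carries over.

\vspace{2mm}\noindent\textbf{At and below the threshold.}
The class grows as $\us$ decreases, and $v_*\to\infty$ as $\bar\lambda\downarrow1+\sqrt{\bar Z-1}$. This proves the remaining case.
\end{proof}

\section{Auxiliary Lemmas}

The first two lemmas use the notation of Appendix~\ref{app:canon}. They assume only that, for some constant $C_1$,
\[
S\succeq I/C_1,\qquad c\le C_1,\qquad\alpha\le1-1/C_1,\qquad\kappa=m(0)+\sqrt{c(1+\alpha c)m'(0)}\le1-1/C_1 .
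\]
They hold along every such sequence, and hence uniformly. No upper bound on $S$ is needed.

\begin{lem}[Spectral Gap]\label{lem:edge}
There are constants $\Delta,C>0$, depending only on $C_1$, such that with overwhelming probability
\[
C^{-1}I\preceq W^\top W\preceq CI,\qquad Y^\top Y\succeq(\zeta_*+4\Delta)W^\top W .
\]
\end{lem}
\begin{proof}
The first assertion is standard. For the second, $\varphi'(0)\ge1/C$ and $\varphi''$ is bounded near zero. So there are constants $\omega\in(0,1/(2C_1))$ and $\Delta>0$ with $m(\omega)<1$ and $\varphi(\omega)\ge\zeta_*+5\Delta$. Put $\zeta=\zeta_*+4\Delta$ and $\widetilde m=(1+\alpha\zeta)m$, with $m$ and $A$ evaluated at $\omega$. Then
\begin{equation}\label{eq:margin}
(1-\widetilde m)A-\zeta=(1+\alpha mA)(\varphi(\omega)-\zeta)\ge\Delta .
\end{equation}

We use the inequalities of \citet{gordon} and Slepian in the following form. Let $\mathsf G$, $\mathsf e$, $\mathsf f$ be a matrix and two vectors with independent standard normal entries. For continuous $\Psi$, with $x$ and $w$ ranging over unit spheres,
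\[
\E\min_w\max_x\{x^\top\mathsf Gw+\Psi(x,w)\}\ge\E\min_w\max_x\{x^\top\mathsf e+\mathsf f^\top w+\Psi(x,w)\},
\]
and the same holds with $\min_x$ in place of $\max_x$. Apply the first form to $G$ and then the second to $W$. This gives
\[
\E\min_{\|w\|=1}\big(\|Yw\|-\sqrt\zeta\,\|Ww\|\big)\ge\E\min_{\|w\|=1}\big(\|\Pi w+e\|+f^\top w\big)-\sqrt\zeta,
\]
where $e\sim\N(0,I_Z/d)$ and $f\sim\N(0,(1+\alpha\zeta)I_d/d)$ are independent.

Let $R=(S-\omega)^{-1}$, $w_0=-R\Pi^\top e$ and $t=\|R^{-1/2}(w-w_0)\|$. For unit $w$,
\[
\|\Pi w+e\|^2=t^2+\omega+e^\top(I-\Pi R\Pi^\top)e,\qquad|f^\top w|\le|f^\top w_0|+t\sqrt{f^\top Rf}.
\]
The matrices $R$, $R\Pi^\top$ and $\Pi R\Pi^\top$ are bounded. Hence
\[
\omega+e^\top(I-\Pi R\Pi^\top)e\simeq A,\qquad f^\top w_0\simeq0,\qquad f^\top Rf\simeq\widetilde m .
\]
By Cauchy--Schwarz, $\sqrt{t^2+A}-t\sqrt{\widetilde m}\ge\sqrt{(1-\widetilde m)A}$ for all $t$. The same inequality holds for the random approximations of $A$ and $\widetilde m$.

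So the minimum on the right is at least $\sqrt{(1-\widetilde m)A}-o_P(1)$, and it is always at least $-\|f\|$. By \eqref{eq:margin}, the expectation on the left is at least $1/C$ for large $d$. The minimum on the left is Lipschitz in $(G,W)$, so it is positive with overwhelming probability.
\end{proof}

\begin{lem}[Deterministic Equivalents]\label{lem:equiv}
Let $\mathcal I=\{\omega\le0:A(\omega)\ge-1/2\}$, and let $a\in\R^d$ and $f\in\R^Z$ be deterministic and bounded. Uniformly for $\omega$ in a complex neighbourhood of $\mathcal I$ of constant width, with $\zeta=\varphi(\omega)$,
\[
a^\top Q(\zeta)a\simeq\frac{a^\top(S-\omega)^{-1}a}{1-m(\omega)},\qquad f^\top YQ(\zeta)a\simeq f^\top\Pi(S-\omega)^{-1}a,\qquad\zeta s(\zeta)\simeq m(\omega)A(\omega).
\]
\end{lem}
\begin{proof}
For $\omega\le0$ we have $m\le m(0)$, $m'\le m'(0)$, $A\le c$ and $A'\ge1-m(0)$. So $\mathcal I$ is an interval of bounded length, and \eqref{eq:phiprime} gives $1/C\le\varphi'\le C$ on it. On a thin complex neighbourhood of $\mathcal I$, the right-hand sides above are bounded and $\operatorname{Re}\varphi\le\zeta_*+2\Delta$.

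\vspace{2mm}\noindent\textbf{Reduction to expectations.}
Let $\chi(Y,W)$ be a Lipschitz cutoff that equals one on the set in Lemma~\ref{lem:edge} and vanishes outside a small operator-norm neighbourhood of it. We may assume that $Y^\top Y\succeq(\zeta_*+3\Delta)W^\top W$ on its support. There $Q$, $YQ$ and $YQY^\top$ are bounded. By the resolvent identity and
\[
Y_2^\top Y_2-Y_1^\top Y_1=Y_1^\top(Y_2-Y_1)+(Y_2-Y_1)^\top Y_2,
\]
the maps $\chi Q$, $\chi YQ$ and $\chi WQ$ are Lipschitz.

Write $\langle\cdot\rangle=\E[\chi\,\cdot\,]$. By concentration and a finite net in $\omega$, it suffices to prove the claims for these expectations. The differences between the two sides are then bounded holomorphic functions of $\omega$. By Vitali's theorem along subsequences, it suffices to treat a real interval whose length is bounded below. We take the interval on which $-(1-m(0))/8\le A\le0$. On it, $-(1-m(0))/4\le\zeta\le0$.

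\vspace{2mm}\noindent\textbf{Integration by parts.}
Put $t=\langle\tr Q\rangle/d\ge0$ and $\bar s=\langle s\rangle$, so that $-1\le\zeta\bar s\le0$. We have
\[
\frac{\partial Q}{\partial Y_{ij}}=-Q(e_je_i^\top Y+Y^\top e_ie_j^\top)Q,\qquad\frac{\partial Q}{\partial W_{ij}}=\zeta Q(e_je_i^\top W+W^\top e_ie_j^\top)Q .
\]
Integrate by parts. Terms without a trace are $O(1/d)$, derivatives of $\chi$ contribute $o(1)$, and normalized traces concentrate. Up to $o(1)$ in operator norm, we obtain
\[
\langle GQ\rangle=-t\langle YQ\rangle,\qquad\langle G^\top YQ\rangle=(c-\zeta\bar s)\langle Q\rangle,\qquad\langle W^\top WQ\rangle=(1+\alpha\zeta\bar s)\langle Q\rangle .
\]

Let $\widetilde\zeta=\zeta(1+\alpha\zeta\bar s)\in[\zeta,0]$ and $\widetilde\omega=\widetilde\zeta(1+t)^2-c(1+t)\le0$. The first identity gives $(1+t)\langle YQ\rangle=\Pi\langle Q\rangle+o(1)$. The trace of the third gives $\zeta\bar s=\widetilde\zeta t+o(1)$. Substituting into $(\Pi+G)^\top YQ-\zeta W^\top WQ=I$ yields
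\[
(S-\widetilde\omega)\langle Q\rangle=(1+t)I+o(1)+\Pi^\top o(1).
\]
Both $(S-\widetilde\omega)^{-1}$ and $(S-\widetilde\omega)^{-1}\Pi^\top$ are bounded, and so is $\Pi(S-\widetilde\omega)^{-1}\Pi^\top$. Therefore
\[
\langle Q\rangle=(1+t)(S-\widetilde\omega)^{-1}+o(1),\qquad\langle YQ\rangle=\Pi(S-\widetilde\omega)^{-1}+o(1).
\]

Taking the normalized trace, we find, up to $o(1)$,
\[
1-m(\widetilde\omega)=\frac1{1+t},\qquad A(\widetilde\omega)=\widetilde\zeta(1+t),\qquad m(\widetilde\omega)A(\widetilde\omega)=\zeta\bar s .
\]
In particular $A(\widetilde\omega)\ge-1/4-o(1)$, so $\widetilde\omega\in\mathcal I$. These relations also give $\varphi(\widetilde\omega)=\zeta+o(1)$. Since $\varphi'\ge1/C$ on $\mathcal I$, we conclude that $\widetilde\omega=\omega+o(1)$. The three claims follow.
\end{proof}

\begin{lem}[Diffuse Shifts]\label{lem:mix}
Let $U$ be a random vector with $\E U=0$ and $\|U\|\le B$, and let $e$ be an independent standard normal vector. The $\chi^2$-divergence of the law of $U+e$ from that of $e$ is at most $B^2\exp(B^2)\|\operatorname{Cov}(U)\|$.
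\end{lem}
\begin{proof}
With $U'$ an independent copy of $U$, the divergence equals
\[
\E\exp(U^\top U')-1\le\exp(B^2)\,\E(U^\top U')^2\le B^2\exp(B^2)\|\operatorname{Cov}(U)\| .\qedhere
\]
\end{proof}

\begin{lem}[Transfer from Normal Noise]\label{lem:poisson}
Let $\Psi$ be a bounded measurable function on a Euclidean space, and let $0<n_1<n_2$. There is a statistic $\widehat\Psi$ of a Poisson$(n_2)$ number of i.i.d.\ vectors $B_i$ with the following property. Whenever $\E B_iB_i^\top\preceq I$,
\[
\E(\widehat\Psi-J)^2\le\E\big(\Psi(\mu+e)-J\big)^2\qquad\text{for all }J\in\R,
\]
where $\mu=\sqrt{n_1}\,\E B_i$ and $e$ is standard normal.
\end{lem}
\begin{proof}
The function $f(x)=\E\Psi(x+e)$ is entire. With Hilbert--Schmidt norms on tensors, Parseval's identity for Hermite polynomials reads
\begin{equation}\label{eq:parseval}
\sum_{j\ge0}\|\nabla^jf(x)\|^2/j!=\E\Psi(x+e)^2 .
\end{equation}
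Put $t=\sqrt{n_1}/n_2$ and $\varrho=n_1/n_2<1$. For smooth $g$ define
\[
\widehat g=\sum_{I}t^{|I|}\,\nabla^{|I|}g(0)\big[(B_i)_{i\in I}\big],
\]
where $I$ ranges over all subsets of the sample. We take $\widehat\Psi=\widehat f$.

We use the Fock space isometry \citep{last}. A square-integrable function $F$ of a Poisson process with intensity $\pi$ satisfies
\[
\E F^2=\sum_{j\ge0}\frac1{j!}\int(\E\,\mathsf D_{b_1}\cdots\mathsf D_{b_j}F)^2\,d\pi^{\otimes j},
\]
where $\mathsf D_bF$ is the change in $F$ when the point $b$ is added. For a polynomial $g$, the Poisson factorial moments and Taylor's formula give $\E\,\mathsf D_{b_1}\cdots\mathsf D_{b_j}\widehat g=t^j\nabla^jg(\mu)[b_1,\dots,b_j]$. Since $(\E B_iB_i^\top)^{\otimes j}\preceq I$ and $n_2t^2=\varrho$,
\begin{equation}\label{eq:fock}
\E\widehat g^{\,2}\le\sum_{j\ge0}\varrho^j\|\nabla^jg(\mu)\|^2/j! .
\end{equation}

By \eqref{eq:parseval}, $\|\nabla^kf(0)\|^2\le k!\,\|\Psi\|_\infty^2$. For the homogeneous part of $f$ of degree $k$, the right side of \eqref{eq:fock} is therefore at most
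\[
\|\Psi\|_\infty^2\,\varrho^k\sum_{l=0}^k\binom kl\frac{(\|\mu\|^2/\varrho)^l}{l!}\le\|\Psi\|_\infty^2\,\varrho^k\exp\big(2\|\mu\|\sqrt{k/\varrho}\big).
\]
The square roots of these bounds are summable in $k$. So \eqref{eq:fock} extends to $g=f-J$, for which $\widehat g=\widehat\Psi-J$. Now apply \eqref{eq:parseval} to $\Psi-J$ at $x=\mu$.
\end{proof}

\end{document}
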